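\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newcommand{\ba}{\boldsymbol{a}}
\newcommand{\be}{\boldsymbol{e}}
\newcommand{\br}{\boldsymbol{r}}
\newcommand{\bs}{\boldsymbol{s}}
\newcommand{\bu}{\boldsymbol{u}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\by}{\boldsymbol{y}}
\newcommand{\bz}{\boldsymbol{z}}
\newcommand{\bA}{\mathbf{A}}
\newcommand{\bH}{\mathbf{H}}
\newcommand{\bJ}{\mathbf{J}}
\newcommand{\bM}{\mathbf{M}}
\newcommand{\bPhi}{\mathbf{\Phi}}
\newcommand{\bD}{\mathbf{\Delta}}
\newcommand{\Pp}{\mathbf{P}^{\perp}}
\newcommand{\GP}{\mathrm{GP}}
\newcommand{\Kau}{\mathrm{Kau}}

\title{Variable Projection Algorithms: A Short Proof of the Local Error Estimate for Kaufman's Form}
\author{Claude}
\date{Autonomous unpublished manuscript}

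\begin{document}
\maketitle

\begin{abstract}
The Variable Projection (VP) algorithm solves separable nonlinear least squares problems using either the exact Jacobian matrix of Golub \& Pereyra or Kaufman's simplification of it. Chen, Xue, Gan, Chen, Guo and Chen showed that the two forms obey the same local error estimate, up to a term proportional to the difference of their approximate Hessian matrices. This paper derives both estimates from one application of the mean value inequality. The proof expands no residual or Jacobian matrix, uses no perturbation formula for inverses, and does not compare the two iterations. It also needs fewer hypotheses and gives explicit constants.
\end{abstract}

\section{Introduction}

A separable nonlinear model is a linear combination of basis functions that depend on further parameters. Such models are common in system identification, imaging and machine learning \cite{GP03}. Fitting one to observations $\by\in\mathbb{R}^m$ leads to the problem
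\[
\min_{\ba\in\mathbb{R}^k,\ \boldsymbol{c}\in\mathbb{R}^n}\ \tfrac12\|\by-\bPhi(\ba)\boldsymbol{c}\|^2 ,
\]
where $\|\cdot\|$ is the Euclidean norm, or the operator norm for a matrix. The Variable Projection (VP) algorithm substitutes the optimal linear parameters $\boldsymbol{c}=\bPhi^\dagger\by$, with $\bPhi^\dagger$ the Moore--Penrose inverse. What remains is the reduced function
\[
R_2(\ba)=\tfrac12\|\br_2(\ba)\|^2,\qquad \br_2=\Pp\by,\qquad \Pp=\mathbf{I}-\bPhi\bPhi^\dagger .
\]

We work in the usual setting, where $\bPhi$ is continuously differentiable and has locally constant rank. Golub \& Pereyra \cite{GP73} showed that $\br_2$ is then differentiable, and that its Jacobian matrix has the columns
\begin{equation}\label{eq:GP}
[\bJ_\GP]_j=-\Pp(\partial_j\bPhi)\bPhi^\dagger\by-\big(\Pp(\partial_j\bPhi)\bPhi^\dagger\big)^\top\by .
\end{equation}
Kaufman \cite{Kau} retained only the first term:
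\begin{equation}\label{eq:Kau}
[\bJ_\Kau]_j=-\Pp(\partial_j\bPhi)\bPhi^\dagger\by .
\end{equation}
Each choice of $\bJ$ defines a form of the algorithm through the Gauss--Newton equation
\begin{equation}\label{eq:GN}
\bJ(\ba_i)^\top\bJ(\ba_i)\,(\ba_{i+1}-\ba_i)=-\bJ(\ba_i)^\top\br_2(\ba_i).
\end{equation}

The effect of Kaufman's omission on convergence has been studied several times. Ruhe \& Wedin \cite{RW} compared asymptotic rates, and Osborne \cite{Osb} considered large data sets. Chen et al.\ \cite{Chen} gave a one-step error estimate for the Golub \& Pereyra form (their Theorem~1). From it they deduced their main result, the corresponding estimate for Kaufman's form (their Theorem~2). Espa\~nol \& Jeronimo \cite{EJ} and Comerso Salzer et al.\ \cite{CEJ} analyzed regularized and inexact variants of the algorithm.

This paper gives a short proof of the main result of \cite{Chen}. The tool is classical. One fixes a matrix $\bM$ and applies the mean value inequality to $\bz\mapsto\bM\bz-F(\bz)$, as in the proof of the inverse function theorem \cite[Theorem~9.24]{Rud} and in the local theory of Newton-like methods \cite{OR}. The idea of estimating the new error after multiplication by the iteration matrix appears for VP in \cite[equation~(3.1)]{EJ}, which is the closest earlier argument. Our contributions are the following.
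\begin{itemize}
\item We prove the estimates for both forms by the same few lines. Positive definiteness of the Hessian and Lipschitz continuity of $\bJ_\Kau$, both assumed in \cite[Theorem~2]{Chen}, are not needed.
\item We obtain a coefficient for the linear term that is attained in an example, and we identify the smoothness that \cite[Theorem~1]{Chen} requires.
\end{itemize}

Section~\ref{sec:conv} contains the proof and compares it with earlier ones. Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:concl} concludes.

\section{Convergence Analysis of the Two Forms of Variable Projection}\label{sec:conv}

We begin with notation. Let $\ba^*$ be a critical point of $R_2$, let $\mathcal{B}(\ba^*,\rho)$ be the open ball of radius $\rho$ about it, and put $\be_i=\ba_i-\ba^*$. The approximate Hessian matrices and their difference are
\[
\bH_\GP=\bJ_\GP^\top\bJ_\GP,\qquad \bH_\Kau=\bJ_\Kau^\top\bJ_\Kau,\qquad \bD=\bH_\Kau-\bH_\GP .
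\]
Write $\bH=\bH_\GP(\ba^*)$ and $\bA=\nabla^2R_2(\ba^*)$. When $\bH$ is nonsingular, set
\[
\mu=\|\bH^{-1}\|^{-1},\qquad \tau_1=\|\bH-\bA\|,\qquad \tau_2=\|\bA\|/\mu .
\]
Thus $\|\bH\bv\|\ge\mu\|\bv\|$ for every vector $\bv$.

\subsection{Local error estimates}

The following known identity \cite{Gan} says that the two forms share the right-hand side of \eqref{eq:GN}.

\begin{lemma}\label{lem}
$\bJ_\Kau^\top\br_2=\bJ_\GP^\top\br_2=\nabla R_2$.
\end{lemma}

\begin{proof}
The second equality is the chain rule. The columns \eqref{eq:GP} and \eqref{eq:Kau} differ by a vector in the range of $(\bPhi^\dagger)^\top$. This range is orthogonal to $\br_2$, because $\bPhi^\dagger\br_2=(\bPhi^\dagger-\bPhi^\dagger\bPhi\bPhi^\dagger)\by=0$.
\end{proof}

\begin{theorem}\label{thm}
Suppose that $\nabla R_2(\ba^*)=0$, that $\bH$ is nonsingular, and that $\bJ_\GP$ and $\nabla^2R_2$ are Lipschitz continuous on $\mathcal{B}(\ba^*,\rho)$. Then there are $K,\sigma>0$ such that the following hold for every $\ba_i\in\mathcal{B}(\ba^*,\sigma)$.
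\begin{enumerate}
\item[(i)] The Golub \& Pereyra step is well defined, and
\[
\|\be_{i+1}^\GP\|\le K\big(\|\be_i\|^2+\tau_1\|\be_i\|\big).
\]
\item[(ii)] If $\|\bD(\ba_i)\|\le\mu/4$, then Kaufman's step is well defined, and
\[
\|\be_{i+1}^\Kau\|\le K\big(\|\be_i\|^2+\tau_1\|\be_i\|+\tau_2\|\bD(\ba_i)\|\,\|\be_i\|\big).
\]
\end{enumerate}
\end{theorem}

\begin{proof}
As a product of bounded Lipschitz maps, $\bH_\GP$ is Lipschitz on the ball. Let $L>0$ be a Lipschitz constant for both $\bH_\GP$ and $\nabla^2R_2$, and take $\sigma=\min\{\rho,\mu/(4L)\}$. Let $\bM$ be the matrix on the left of \eqref{eq:GN}. Put $d=0$ in case (i) and $d=\|\bD(\ba_i)\|$ in case (ii). Then
\begin{equation}\label{eq:M}
\|\bM-\bH\|\le L\|\be_i\|+d\le\mu/2 .
\end{equation}
Hence $\|\bM\bv\|\ge\frac{\mu}{2}\|\bv\|$ for all $\bv$, and the step is well defined.

Keep $\bM$ fixed and let $\psi(\bz)=\bM\bz-\nabla R_2(\bz)$. By Lemma~\ref{lem}, the step is $\bM\ba_{i+1}=\psi(\ba_i)$, while $\bM\ba^*=\psi(\ba^*)$. On the segment from $\ba^*$ to $\ba_i$, the derivative
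\[
\psi'(\bz)=(\bM-\bH)+(\bH-\bA)+\big(\bA-\nabla^2R_2(\bz)\big)
\]
has norm at most $(L\|\be_i\|+d)+\tau_1+L\|\be_i\|$. The mean value inequality therefore gives
\begin{equation}\label{eq:main}
\frac{\mu}{2}\|\be_{i+1}\|\le\|\bM\be_{i+1}\|=\|\psi(\ba_i)-\psi(\ba^*)\|\le\big(2L\|\be_i\|+\tau_1+d\big)\|\be_i\| .
\end{equation}
Finally, $\mu\le\|\bH\|\le\tau_1+\|\bA\|$, so $d\le d(\tau_1+\|\bA\|)/\mu\le\tau_1/4+\tau_2d$. Both claims follow from \eqref{eq:main} with $K=\max\{4L,3\}/\mu$.
\end{proof}

Part (ii) contains Theorem~2 of \cite{Chen}. That theorem assumes the hypotheses above, with $\|\bD\|\le\mu/4$ throughout a neighborhood of $\ba^*$. It assumes in addition that $\bA$ is positive definite and that $\bJ_\Kau$ is Lipschitz. Its conclusion, for $\ba_i$ near $\ba^*$, is (ii) with $16\tau_2$ in place of $\tau_2$.

The proof of the main result is now complete. The next two remarks are supplements.

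\begin{remark}[The linear term]\label{rem:sharp}
In case (ii), let $\bs=\ba_{i+1}-\ba_i$, which is $\mathcal{O}(\|\be_i\|)$ by \eqref{eq:main}. Since $\bM=\bH+\bD(\ba_i)+\mathcal{O}(\|\be_i\|)$, the step equation reads
\[
(\bH+\bD(\ba_i))\bs=-\bA\be_i+\mathcal{O}(\|\be_i\|^2).
\]
This gives $(\mu-d)\|\bs\|\le\|\bA\|\|\be_i\|+\mathcal{O}(\|\be_i\|^2)$. It also gives $\bH\be_{i+1}=(\bH-\bA)\be_i-\bD(\ba_i)\bs+\mathcal{O}(\|\be_i\|^2)$. Combining the two,
\begin{equation}\label{eq:sharp}
\|\be_{i+1}^\Kau\|\le\Big(\frac{\tau_1}{\mu}+\frac{\|\bA\|\,d}{\mu(\mu-d)}\Big)\|\be_i\|+\mathcal{O}(\|\be_i\|^2).
\end{equation}
The second fraction is at most $\frac43\|\bA\|d/\mu^2$. The intermediate estimates in \cite{Chen} yield $16\|\bA\|d/\mu^2$ for this term, and a coefficient of at least $1/\mu$ for $\tau_1$. So the shorter argument loses nothing in either linear term.
\end{remark}

\begin{remark}[Weaker smoothness]\label{rem:smooth}
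Theorem~1 of \cite{Chen} states (i) without assuming that $\nabla^2R_2$ is Lipschitz. Suppose, in place of that assumption, only that $\bA$ exists. Then $\omega=\|\nabla R_2(\ba_i)-\bA\be_i\|=o(\|\be_i\|)$. The bound \eqref{eq:M} is unaffected, and the identity
\[
\bM\be_{i+1}=(\bM-\bA)\be_i-(\nabla R_2(\ba_i)-\bA\be_i)
\]
gives $\frac{\mu}{2}\|\be_{i+1}\|\le(\tau_1+L\|\be_i\|)\|\be_i\|+\omega$. Hence (i) holds, for some $K$ and $\sigma$, if $\tau_1>0$ or if $\omega=\mathcal{O}(\|\be_i\|^2)$. Conversely, if $\tau_1=0$, the identity gives $\omega\le\|\bM\|\|\be_{i+1}\|+L\|\be_i\|^2$, so (i) forces $\omega=\mathcal{O}(\|\be_i\|^2)$. We have thus proved (i) in every case where it is true.

The proof in \cite{Chen} expands $\bJ_\GP$ about $\ba^*$ with a quadratic remainder, which tacitly supplies $\omega=\mathcal{O}(\|\be_i\|^2)$. Section~\ref{sec:ex2} shows that this does not follow from the stated hypotheses.
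\end{remark}

\subsection{Comparison with earlier proofs}

The proof in \cite{Chen} regards Kaufman's step as a perturbation of the Golub \& Pereyra step, much as Kelley \cite[Section~5.4]{Kel} treats Newton's method with an inexact derivative. It must first estimate the unperturbed step, which takes two lemmas and Taylor expansions of $\br_2$ and $\bJ_\GP$. It must then bound $\|\nabla R_2\|$ and $\|\bH_\GP^{-1}-\bH_\Kau^{-1}\|$. Banach's lemma is used three times. The later analysis in \cite[Section~3.1]{CEJ}, for a regularized problem with the exact Jacobian matrix, also passes through two lemmas, Banach's lemma and an expansion of the Jacobian matrix. Of these ingredients, we retain only the Lipschitz continuity of $\bH_\GP$ and the gradient identity. The triangle inequality after \eqref{eq:M} is our only control on invertibility.

The identity \cite[(3.1)]{EJ} concerns a different approximate Jacobian matrix, and its authors note that their analysis does not apply directly to Kaufman's method. It splits $\bM\be_{i+1}$ into a gradient error, a Hessian error and a Taylor remainder. Together with Lemma~\ref{lem} it could be adapted to give a short proof as well. Our saving over that route is modest: \eqref{eq:main} bounds $\bM\be_{i+1}$ as a single increment, with no separate remainder to estimate.

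\section{Analytical Examples}\label{sec:ex}

Both examples have one nonlinear parameter $a$, with $a^*=0$. Let $\bu(t)=(\cos t,\sin t)^\top$ and $\bv(t)=(\sin t,-\cos t)^\top$. Given functions $t_j(a)$, let $\bPhi$ be block diagonal with the $2\times1$ blocks $\bu(t_j)$, and let every block of $\by$ be $(1,0)^\top$. The $j$th block of $\br_2$ is $\sin t_j\,\bv(t_j)$. Its derivative is $t_j'\,(\cos t_j\,\bv(t_j)+\sin t_j\,\bu(t_j))$, and Kaufman's form keeps the first summand. Therefore
\[
R_2=\tfrac12\sum_j\sin^2t_j,\qquad \bH_\GP=\sum_j(t_j')^2,\qquad \bD=-\sum_j(t_j')^2\sin^2t_j .
\]

\subsection{Sharpness of the linear term}

Take $(t_1,t_2,t_3)=(2a,\ \frac{\pi}{2}+a,\ \frac{\pi}{4}+qa^2)$ with $q\ge2$. Then
\[
R_2'=(3+q)a+\mathcal{O}(|a|^3),\qquad \bH_\GP=5+\mathcal{O}(a^2),\qquad \bD=-1+\mathcal{O}(a^2).
\]
All hypotheses of \cite[Theorem~2]{Chen} hold near $0$, and
\[
e_{i+1}^\GP=-\frac{q-2}{5}\,e_i+\mathcal{O}(|e_i|^3),\qquad e_{i+1}^\Kau=-\frac{q-1}{4}\,e_i+\mathcal{O}(|e_i|^3).
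\]
The coefficient in \eqref{eq:sharp} tends to $\frac{q-2}{5}+\frac{3+q}{20}=\frac{q-1}{4}$, so it is attained. For $q=2$ we have $\tau_1=0$ and Kaufman's form converges only linearly, so the last term in (ii) cannot be dropped.

\subsection{Necessity of a smoothness condition}\label{sec:ex2}

Take $(t_1,t_2)=(a,\ \frac{\pi}{4}+|\sin a|^{5/2})$. Since $t_2\in[\frac{\pi}{4},\frac{3\pi}{4}]$, the point $0$ is a global minimizer of $R_2$. The matrix $\bPhi$ is twice continuously differentiable, so $\bJ_\GP$ is Lipschitz near $0$. Moreover,
\[
R_2'=a+\tfrac54\operatorname{sgn}(a)|a|^{3/2}+\mathcal{O}(|a|^3),\qquad \bH_\GP=1+\mathcal{O}(|a|^3).
\]
Thus $\bH=\bA=1$ and $\tau_1=0$, but $|e_{i+1}^\GP|=\frac54|e_i|^{3/2}+\mathcal{O}(|e_i|^3)$. Estimate (i) fails, so the condition in Remark~\ref{rem:smooth} cannot be omitted from \cite[Theorem~1]{Chen}.

\section{Conclusions}\label{sec:concl}

Both forms of the VP algorithm solve a linear system whose right-hand side is the exact negative gradient of the reduced function. Their local error is therefore governed by the distance from the system matrix to the true Hessian. The mean value inequality turns this observation into the theorem of Chen et al., with explicit constants and fewer hypotheses.

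\begin{thebibliography}{12}

\bibitem{GP03}
G.~Golub and V.~Pereyra.
Separable nonlinear least squares: the variable projection method and its applications.
{\em Inverse Problems}, 19(2):R1--R26, 2003.

\bibitem{GP73}
G.~H. Golub and V.~Pereyra.
The differentiation of pseudo-inverses and nonlinear least squares problems whose variables separate.
{\em SIAM Journal on Numerical Analysis}, 10(2):413--432, 1973.

\bibitem{Kau}
L.~Kaufman.
A variable projection method for solving separable nonlinear least squares problems.
{\em BIT}, 15:49--57, 1975.

\bibitem{RW}
A.~Ruhe and P.~{\AA}. Wedin.
Algorithms for separable nonlinear least squares problems.
{\em SIAM Review}, 22(3):318--337, 1980.

\bibitem{Osb}
M.~R. Osborne.
Separable least squares, variable projection, and the Gauss--Newton algorithm.
{\em Electronic Transactions on Numerical Analysis}, 28:1--15, 2007.

\bibitem{Chen}
G.~Chen, P.~Xue, M.~Gan, J.~Chen, W.~Guo, and C.~L.~P. Chen.
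Variable projection algorithms: theoretical insights and a novel approach for problems with large residual.
arXiv:2402.13865, 2024.

\bibitem{EJ}
M.~I. Espa\~nol and G.~Jeronimo.
Convergence analysis of a variable projection method for regularized separable nonlinear inverse problems.
arXiv:2402.08568, 2024.

\bibitem{CEJ}
D.~B. Comerso Salzer, M.~I. Espa\~nol, and G.~Jeronimo.
Variable projection methods for solving regularized separable inverse problems with applications to semi-blind image deblurring.
arXiv:2601.05224, 2026.

\bibitem{Rud}
W.~Rudin.
{\em Principles of Mathematical Analysis}, 3rd edition.
McGraw-Hill, 1976.

\bibitem{OR}
J.~M. Ortega and W.~C. Rheinboldt.
{\em Iterative Solution of Nonlinear Equations in Several Variables}.
Academic Press, 1970.

\bibitem{Gan}
M.~Gan, C.~L.~P. Chen, G.-Y. Chen, and L.~Chen.
On some separated algorithms for separable nonlinear least squares problems.
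{\em IEEE Transactions on Cybernetics}, 48(10):2866--2874, 2018.

\bibitem{Kel}
C.~T. Kelley.
{\em Iterative Methods for Linear and Nonlinear Equations}.
SIAM, 1995.

\end{thebibliography}
\end{document}
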